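\documentclass[journal,onecolumn,11pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cP}{\mathcal{P}_{\mathcal{U}}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Sol}{\mathrm{Sol}}

\begin{document}
\title{Exact projection over networks under subspace constraints}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Networks that learn under a subspace constraint replace the projector onto the subspace by a fixed sparse combination matrix whose powers converge to it. It has remained unclear which topologies admit such a matrix, and how fast its powers can converge. We show that, for $N$ agents and almost every subspace of dimension $P$, vertex connectivity of order $P^2+\log N$ allows all $N-P$ free eigenvalues of the combination matrix to be assigned at will. One scalar weight per link and direction suffices, and the weights are real when the subspace is real. In particular, a single constant matrix reproduces the centralized projection \emph{exactly} after $N-P$ local exchanges. The order $P^2$ cannot be lowered, even if only asymptotic convergence is requested. The result also covers polynomial, Fourier, and other analytic field models sampled at random locations.
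\end{abstract}

\section{Introduction}
In multitask inference, every agent estimates a parameter of its own, and prior knowledge ties these parameters together. Such knowledge can be expressed through a known $N\times P$ matrix $\cU$ of rank $P<N$, by seeking
\begin{equation}\label{eq:problem}
w^o=\arg\min_{w\in\cR(\cU)}\ \sum_{k=1}^N J_k(w_k),
\end{equation}
where $J_k$ is the cost of agent $k$ and $\cR(\cU)$ is the range of $\cU$. A fusion center would alternate gradient steps with the projector $\cP=\cU(\cU^*\cU)^{-1}\cU^*$. Nassif, Vlaski, and Sayed~\cite{partI} removed the fusion center by means of the strategy
\begin{equation}\label{eq:strategy}
\boldsymbol{w}_i=\cA\,(\boldsymbol{w}_{i-1}-\mu\,\boldsymbol{g}_i),
\end{equation}
in which $\boldsymbol{g}_i$ collects the stochastic gradients of the agents and $\mu$ is a step-size. They proved that its mean-square error is $O(\mu)$, and they showed in~\cite{partII} that it matches the centralized performance to first order in $\mu$. Both conclusions require a matrix $\cA$ that vanishes outside the links and the diagonal, and that satisfies
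\begin{equation}\label{eq:limit}
\lim_{i\to\infty}\cA^i=\cP .
\end{equation}
It is observed in~\cite{partI} that larger subspaces call for better connected networks. The amount of connectivity is not determined there, and the existence of $\cA$ is assumed.

The design problem goes back to~\cite{xiao} for averaging and to~\cite{barbarossa} for general subspaces. The asymptotic rate in~\eqref{eq:limit} is the spectral radius $\rho(\cA-\cP)$. This is a nonconvex function of $\cA$, and the search is therefore commonly restricted to Hermitian matrices~\cite{partI,partII}. Necessary edge counts for closely related problems appear in~\cite{bianchin,romero}, and~\cite{bianchin} also relates solvability to families of disjoint cycles. Exact computation in finite time has been obtained with time-varying weights~\cite{hendrickx,kar}, with graph filters that accumulate past iterates~\cite{romero}, and, for averaging, with constant weights on special topologies~\cite{delvenne}.

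Two other lines of work come close to the question. In affine formation control, connectivity conditions yield stable matrices with a prescribed \emph{right} eigenspace~\cite{lin}. The left eigenspace is not controlled, so the limit is in general an oblique projector. In rigidity theory, the results of~\cite{villanyi,ght} imply that, for generic real $\cU$ and $P\geq2$, every $P(P-1)$-connected graph carries a sparse symmetric matrix with null space $\cR(\cU)$. Its other eigenvalues may have both signs, so it does not provide~\eqref{eq:limit}.

In this work we address existence and speed together. We prove that, if the vertex connectivity of the network satisfies
\begin{equation}\label{eq:kappa}
\kappa\ \geq\ C\,(P^2+\log N)
\end{equation}
for an absolute constant $C$, then for almost every $\cU$ the eigenvalues of $\cA$ on $\cR(\cU)^\perp$ can be placed arbitrarily. Placing them at the origin gives
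\begin{equation}\label{eq:exact}
\cA^{N-P}=\cP .
\end{equation}
The optimal value of the nonconvex rate problem is thus zero on every such network. No cliques, expansion, additional memory, or time-varying weights are needed. Section~\ref{sec:design} shows that connectivity $P(P-1)/2$ does not even guarantee~\eqref{eq:limit}, so that~\eqref{eq:kappa} is optimal up to a constant factor whenever $P^2\geq\log N$. Section~\ref{sec:assign} establishes the main result, and Section~\ref{sec:field} applies it to field estimation.

The main difficulty is that the rows and the columns of $\cA$ are both constrained, so that a weight cannot in general be changed without changing distant ones. We let a set of one-way links absorb these corrections. As long as no information returns along the opposite direction, such links have no effect on the eigenvalues. We then close the loop at a much smaller scale. The argument uses the nilpotent-Jacobian method of~\cite{drew}, a separation of scales in the spirit of~\cite{fisher}, and the random ordering idea of~\cite{villanyi}.

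\medskip
\noindent\textbf{Notation:} The field $\F$ is $\mathbb{R}$ or $\C$, and $(\cdot)^*$ is the conjugate transpose. The network is an undirected graph $G$ on $V=\{1,\ldots,N\}$. The set $\cN_k$ consists of agent $k$ and its neighbors. A graph is $\kappa$-connected if it has more than $\kappa$ vertices and stays connected after fewer than $\kappa$ of them are deleted. A matrix is \emph{local} if its $(k,\ell)$ entry is zero for $\ell\notin\cN_k$. We write $u_k$ for the $k$-th row of $\cU$, $\cU_S$ and $w_S$ for the rows indexed by $S$, and $L_{SS'}$ for a block of $L$.

\section{Combination matrices under subspace constraints}\label{sec:design}
By~\cite[Lemma 1]{partI}, condition~\eqref{eq:limit} is equivalent to
\begin{equation}\label{eq:feas}
\cA\,\cU=\cU,\qquad \cU^*\cA=\cU^*,\qquad \rho(\cA-\cP)<1,
\end{equation}
and the first two relations give $\cA^i-\cP=(\cA-\cP)^i$ for $i\geq1$. We therefore write $\cA=I-L$, where $L$ belongs to the linear space
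\begin{equation}
\cL=\{L\in\F^{N\times N}:\ L\text{ is local},\ L\,\cU=0,\ \cU^*L=0\}.
\end{equation}
The question is which spectra the members of $\cL$ can have on $\cR(\cU)^\perp$.

One identity will be used throughout. Suppose that the graph is bipartite with sides $V_+$ and $V_-$, and let $\sigma_k=\pm1$ for $k\in V_\pm$. For every local $L$, the blocks $L_{++}$ and $L_{--}$ are diagonal, and hence
\begin{equation}\label{eq:balance}
\cU_+^*(L_{++}\cU_++L_{+-}\cU_-)-(\cU_+^*L_{+-}+\cU_-^*L_{--})\,\cU_-=\sum_k\sigma_kL_{kk}\,u_k^*u_k .
\end{equation}
A square matrix indexed by some of the agents is called \emph{balanced} if the sum on the right, taken over these agents, vanishes. All members of $\cL$ are balanced.

The next statement adapts two familiar examples from rigidity theory~\cite{villanyi,connelly}.

\begin{lemma}[Obstructions]\label{lem:obstruction}
Let $P\geq2$ and $N\geq2P^2$.
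\begin{enumerate}
\item[(a)] There is a $P(P-1)/2$-connected network of $N$ agents on which, for almost every $\cU\in\F^{N\times P}$, no local matrix satisfies~\eqref{eq:limit}.
\item[(b)] On every bipartite network, however well connected, there is a nonempty open set of matrices $\cU$ for which no local Hermitian matrix satisfies~\eqref{eq:limit}.
\end{enumerate}
\end{lemma}
\begin{proof}
See Appendix~\ref{app:obstruction}.
\end{proof}

\noindent\textbf{Remark 1.} (Hermitian designs). A Hermitian nilpotent matrix is zero. A Hermitian $\cA$ therefore satisfies~\eqref{eq:exact} only if $\cA=\cP$, which for generic $\cU$ requires a fully connected network. \qed

\medskip
\noindent\textbf{Remark 2.} (Vector parameters). We treat one scalar parameter per agent, and the usual vector models reduce to this case. If the constraint matrix is $\cU\otimes I$, one can use $\cA\otimes I$. If agent $k$ holds $m_k$ entries and the constraint matrix is unstructured, replace that agent by a clique of $m_k$ scalar agents and join adjacent cliques completely. The connectivity does not decrease, and $N$ becomes $\sum_km_k$. \qed

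\section{Eigenvalue assignment}\label{sec:assign}

\subsection{Modeling conditions}
\begin{assumption}[Condition on $\cU$]\label{as:U}
The rows of $\cU$ are $u_k=\varphi(\theta_k)$. The map $\varphi:\Theta\to\F^{1\times P}$ is real-analytic on a connected open subset $\Theta$ of a Euclidean space, and its $P$ entries are linearly independent over $\F$.
\end{assumption}
\noindent ``Almost every'' refers to Lebesgue measure for $(\theta_1,\ldots,\theta_N)\in\Theta^N$. The identity map on $\F^P$ gives almost every subspace of dimension $P$. The constant map $\varphi=1$ gives consensus. If $\theta_k$ is the position of a sensor, we obtain the polynomial, Fourier, and radial basis models used in~\cite{barbarossa,romero}.

A nonzero analytic function vanishes only on a null set. Hence
\begin{equation}\label{eq:avoid}
\{\theta:\varphi(\theta)\in E\}\ \text{ is a null set for every proper subspace }E\subset\F^{1\times P}.
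\end{equation}
In particular, we may assume that any $P$ rows of $\cU$ are linearly independent. We call a row vector $h$ \emph{admissible} for agent $a$ if it is supported in $\cN_a$ and $h\,\cU=0$. Any row supported in $\cN_a$ can be made admissible by changing its entries at $P$ chosen neighbors. Moreover, any $P+1$ neighbors form the exact support of an admissible row.

\begin{assumption}[Condition on the topology]\label{as:G}
The graph $G$ is $\kappa$-connected, where $\kappa$ satisfies~\eqref{eq:kappa} with a sufficiently large absolute constant $C$.
\end{assumption}

\subsection{Network decomposition}
We first divide the agents into three groups. This is the only step that uses the term $\log N$.

\begin{lemma}[Three groups of agents]\label{lem:partition}
Under Assumption~\ref{as:G}, there are a spanning bipartite subgraph of $G$, with sides $V_+$ and $V_-$, and a partition $V=T\cup Z\cup Y$ with the following properties in that subgraph. Every agent has at least $9P^2$ neighbors in each of $T$, $Z$, and $Y$, and each of the sets
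\begin{equation}\label{eq:five}
T,\quad Z,\quad Y,\quad (Z\cap V_+)\cup(Y\cap V_-),\quad (Z\cap V_-)\cup(Y\cap V_+)
\end{equation}
induces a $9P^2$-connected graph.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:partition}.
\end{proof}

Our design uses only this bipartite subgraph. From now on, neighbors, local matrices, and $\cL$ refer to it. We set $\Omega=T\cup Z$.

The next two lemmas turn connectivity into rank conditions. For unconstrained generic rows, statements of the first kind follow from~\cite{llw}, and connectivity conditions for the second are studied in~\cite{gjjv}. We give proofs that use only~\eqref{eq:avoid}.

\begin{lemma}[One-sided constraints]\label{lem:one}
Consider a $3d$-connected graph, and a matrix $\cU$ that satisfies Assumption~\ref{as:U} with $d$ columns. For almost every $\cU$ and every set $S_0$ of $d$ agents, there are linearly independent admissible rows $h_a$, one for each agent $a\notin S_0$. Their common null space is therefore $\cR(\cU)$.
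\end{lemma}

\begin{lemma}[Two-sided constraints]\label{lem:two}
Consider a $9P^2$-connected bipartite graph with sides $S_1$ and $S_2$. For almost every $\cU$, and for all matrices $E$ and $F$ with $\cU_{S_1}^*E=F\,\cU_{S_2}$, there is a matrix $B\in\F^{S_1\times S_2}$, supported on the edges, such that
\begin{equation}
B\,\cU_{S_2}=E,\qquad \cU_{S_1}^*B=F .
\end{equation}
\end{lemma}
\begin{proof}[Proof of Lemmas~\ref{lem:one} and~\ref{lem:two}]
See Appendix~\ref{app:rank}.
\end{proof}

\subsection{Regular nilpotent matrices}
Let $\cM$ be a linear space of matrices that act on an $n$-dimensional space $W$. For $L\in\cM$, let $e_j(L)$ be the $j$-th elementary symmetric function of its eigenvalues on $W$. We call $M\in\cM$ a \emph{regular nilpotent} of $\cM$ if the map $e=(e_1,\ldots,e_n):\cM\to\F^n$ vanishes at $M$ and has a surjective derivative there.

If such an $M$ exists, then the image of $e$ contains a neighborhood of the origin. Since $e_j(tL)=t^je_j(L)$, the image is all of $\F^n$. This is the nilpotent-Jacobian method~\cite{drew}. By Newton's identities, regularity also means that the functionals $H\mapsto\mathrm{Tr}(M^jH)$, $0\leq j<n$, are independent on $\cM$. Thus $M^{n-1}\neq0$, and the null space of $M$ in $W$ is a line.

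We will construct a regular nilpotent on $T$, extend it to $\Omega$, and then extend it to $V$.

\begin{lemma}[Initial matrix]\label{lem:core}
For almost every $\cU$, each matrix $u_k^*u_k$ is a linear combination of the matrices $u_t^*u_t$, $t\in T$. Moreover, the space of balanced local $T\times T$ matrices contains a regular nilpotent whose null vector has no zero entry.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:core}.
\end{proof}

In the next two lemmas, solutions $w$ are allowed to be complex even when $\F=\mathbb{R}$.

\begin{lemma}[Extension]\label{lem:extension}
Let $\cM$ act on $W$, let $X$ be a nonzero proper subspace of $W$, and let $\pi:W\to W/X$ be the quotient map. Let $\cM_0\subset\cM$ be a subspace whose members map $W$ into $X$. Suppose that $M\in\cM_0$ maps $W$ onto $X$ and is a regular nilpotent for the action of $\cM_0$ on $X$, with null vector $x\in X$. Suppose also that:
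\begin{enumerate}
\item[(i)] the map $H'\mapsto\pi H'x$ from $\cM$ to $W/X$ is onto;
\item[(ii)] $H\in\cM$ satisfies $\pi Hx=0$ and, for every $s\in\C$, the only solutions of
\begin{equation}\label{eq:pbh}
Mw=0,\qquad \pi Hw=s\,\pi w
\end{equation}
are the multiples of $x$.
\end{enumerate}
Then, for small $\epsilon>0$, the action of $\cM$ on $W$ has a regular nilpotent $M_\epsilon+\epsilon H_\epsilon$, where $M_\epsilon\in\cM_0$ and $(M_\epsilon,H_\epsilon)\to(M,H)$ as $\epsilon\to0$. Furthermore, (ii) is preserved by small changes of $H$ that keep $\pi Hx=0$.
\end{lemma}
\begin{proof}
See Appendix~\ref{app:extension}.
\end{proof}

For $s\neq0$, condition (ii) can be arranged by rescaling rows.

\begin{lemma}[Choice of rows]\label{lem:rows}
Let $(S,S')$ be $(Z,\Omega)$ or $(Y,V)$. Let $K\subset\F^{S'}$ be a subspace on which the map $w\mapsto w_S$ is not onto $\F^S$ and has a null space spanned by $x$. Let $\cH$ be the linear space of families $(h_a)_{a\in S}$ of admissible rows that are supported in $S'$ and satisfy $h_ax=0$. Then the following property holds on a dense subset of $\cH$: if $w\in K$, $s\neq0$, and $h_aw=sw_a$ for all $a\in S$, then $w$ is a multiple of $x$.
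\end{lemma}
\begin{proof}
See Appendix~\ref{app:rows}.
\end{proof}

\subsection{Exact projection}
\begin{theorem}[Arbitrary eigenvalues and exact projection]\label{thm:main}
Under Assumptions~\ref{as:U} and~\ref{as:G}, the following holds for almost every $\cU$. For every monic polynomial $q\in\F[s]$ of degree $N-P$, there is a local matrix $\cA\in\F^{N\times N}$ such that
\begin{equation}
\cA\,\cU=\cU,\qquad \cU^*\cA=\cU^*,\qquad \det(sI-\cA)=(s-1)^Pq(s).
\end{equation}
In particular, some local matrix over $\F$ satisfies $\cA^i=\cP$ for all $i\geq N-P$.
\end{theorem}
\begin{proof}
See Appendix~\ref{app:main}.
\end{proof}

There are finitely many graphs on $V$, so one exceptional null set serves for all of them. The topology may therefore depend on the parameters $\theta_k$.

\begin{corollary}[Learning without a feasibility assumption]\label{cor:learning}
Under Assumptions~\ref{as:U} and~\ref{as:G}, for almost every $\cU$ there is a local matrix $\cA$ with the following properties. Whenever the costs and gradient noises satisfy~\cite[Assumptions 1 and 2]{partI}, strategy~\eqref{eq:strategy} achieves $\limsup_{i}\mathbb{E}\|w^o-\boldsymbol{w}_i\|^2=O(\mu)$. Under the further conditions of~\cite[Theorem 2]{partII}, it attains the centralized mean-square deviation to first order in $\mu$. Moreover, the violation of the constraint has finite memory: starting from any $\boldsymbol{w}_0$,
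\begin{equation}
(I-\cP)\,\boldsymbol{w}_i=-\mu\sum_{j=1}^{N-P-1}(\cA-\cP)^j\,\boldsymbol{g}_{i-j+1},\qquad i\geq N-P .
\end{equation}
\end{corollary}
\begin{proof}
Take $q(s)=s^{N-P}$. Then~\eqref{eq:feas} holds, and it is unaffected by orthonormalizing the columns of $\cU$. Hence \cite[Theorem 1]{partI} and \cite[Theorem 2]{partII} apply. The last claim follows by iterating $(I-\cP)\boldsymbol{w}_i=(\cA-\cP)\big((I-\cP)\boldsymbol{w}_{i-1}-\mu\boldsymbol{g}_i\big)$.
\end{proof}

\section{Distributed field estimation}\label{sec:field}
Place $N$ sensors independently and uniformly in the unit square, and link those within distance $r\leq1$. Sensor $k$, located at $\theta_k$, measures $y_k=\varphi(\theta_k)\beta+v_k$. Here $\varphi$ lists $P$ independent real polynomials or cosines, $\beta$ is unknown, and $v_k$ is noise. The least-squares estimate of the field at the sensors is $\cP y$.

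Divide the square into cells of side $1/\lceil\sqrt5/r\rceil\geq r/4$. The sensors in two cells with a common side form a clique. If $Nr^2$ exceeds a large multiple of $\log N$, Chernoff's bound shows that every cell holds more than $Nr^2/32$ sensors, with probability tending to one. The network is then $Nr^2/32$-connected. By Theorem~\ref{thm:main}, a radius of order
\begin{equation}
\sqrt{(P^2+\log N)/N}
\end{equation}
suffices for the memoryless iteration $w_i=\cA w_{i-1}$, $w_0=y$, with constant real weights, to stop at the exact least-squares estimate.

\section{Conclusion}
Connectivity of order $P^2+\log N$ makes the combination step of subspace-constrained learning feasible for almost every subspace. It also allows any spectrum, including the one that gives exact projection in finite time. The dependence on $P$ has the best possible order.

We have not determined whether the term $\log N$ is needed. The theorem is also an existence result. Its weights may be negative and large, and we give no bound on their size or on the precision they require. For the same reason, the range of step-sizes in Corollary~\ref{cor:learning}, which depends on $\cA$, may be small.

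\appendices

\section{Proof of Lemma~\ref{lem:obstruction}}\label{app:obstruction}
(a) Take two cliques, each with at least $P^2$ agents, and join them by $r=P(P-1)/2$ disjoint edges $a_jb_j$. This graph is $r$-connected. Partition $L\in\cL$ according to the cliques. The relations $\cU_1^*(L_{11}\cU_1+L_{12}\cU_2)=0$ and $(\cU_1^*L_{11}+\cU_2^*L_{21})\cU_1=0$ give
\begin{equation}
\sum_{j=1}^r\big(L_{a_jb_j}\,u_{a_j}^*u_{b_j}-L_{b_ja_j}\,u_{b_j}^*u_{a_j}\big)=0 .
\end{equation}
The $2r$ rank-one matrices in this sum are independent when $\{u_{a_j},u_{b_j}\}$ runs through the $r$ pairs of distinct standard basis vectors. They are therefore independent for almost every $\cU$. It follows that $L$ is block diagonal. Then $I-L$ has the eigenvalue one with multiplicity at least $2P$, which rules out~\eqref{eq:limit}.

(b) Let $Q=\mathrm{diag}\{1,-1,0,\ldots,0\}$, and consider the open set on which $\sigma_ku_kQu_k^*>0$ for all $k$. If a local Hermitian $\cA$ satisfies~\eqref{eq:limit}, then $L=I-\cA$ is balanced and positive semidefinite. Hence $\sum_kL_{kk}\sigma_ku_kQu_k^*=0$ with all $L_{kk}\geq0$. The diagonal of $L$ must vanish, so $L=0$, which contradicts $P<N$.

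\section{Proof of Lemma~\ref{lem:partition}}\label{app:partition}
In this appendix, $c$ denotes a positive absolute constant whose value may change. ``With high probability'' means with probability tending to one as $N\to\infty$. This suffices because a large $C$ forces a large $N$.

Call a vertex set \emph{$t$-solid} if it induces a $t$-connected graph and every vertex has at least $t$ neighbors in it. Supersets of $t$-solid sets are $t$-solid. We use the sampling theorem of~\cite{cgghk}, combined with Chernoff's bound for the neighbors:

\smallskip
\noindent\emph{For each fixed $p\in(0,1)$ there is $c_p>0$ such that, in a $k$-connected graph on $n$ vertices with $k\geq c_p^{-1}\log n$, a set that contains each vertex independently with probability $p$ is $c_pk$-solid with high probability.}
\smallskip

Suppose that $G$ has a spanning bipartite $c\kappa$-connected subgraph. Assign each agent to $T$, $Z$, or $Y$ independently and uniformly. Each set in~\eqref{eq:five} is then an independent sample with $p=1/3$, and the lemma follows.

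The existence of such a bipartite subgraph was recently shown in~\cite[Theorem 24]{preserving}. For completeness we include a proof, which uses the layering idea of~\cite{cgk}. It is enough to find a $t$-connected bipartite subgraph, with $t=c\kappa$, in which every remaining vertex has $2t$ neighbors, since each of these vertices can then be added to a suitable side. This is immediate if $G$ becomes bipartite after fewer than $\kappa/2$ deletions.

Otherwise, let $\widetilde G$ be the graph with two copies $v^+,v^-$ of each vertex $v$, and with edges $v^+w^-$ for all adjacent $v,w$. After fewer than $\kappa/2$ deletions, $G$ stays connected and non-bipartite, so its double cover stays connected. It follows that $\widetilde G$ is $k$-connected for $k=\lceil\kappa/2\rceil$.

Let each vertex of $G$ independently mark $v^+$ with probability $p$, mark $v^-$ with probability $p$, and otherwise stay \emph{free}. Let $S_p$ be the set of marked copies, coupled so that it grows with $p\leq1/4$. The graph induced by $S_p$ is a bipartite subgraph of $G$. Call a set of marks \emph{good} if the copies of the vertices that it leaves free form a $k'$-solid set, where $k'=ck$. Subsets of good sets are good. The set $S_{1/4}$ is good with high probability, because its free copies can be coupled to contain an independent sample of rate $1/4$.

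A \emph{connector} of a component $D$ of $S_p$ is a free copy that is adjacent to $D$ and to another component. Fix $p\in[1/16,1/8]$. We claim that, outside an event of probability $Ne^{-ck}$, every component has $ck$ connectors whenever $S_p$ is good and disconnected.

Fix a good connected set $D$ and condition on its being a component. Split the copies of the vertices not used by $D$ into those adjacent to $D$, forming $F_1$, and the others, forming $F_2$. Note that $|F_1|\geq k'$. There are two cases.
\begin{itemize}
\item Suppose $|F_2|<k'/2$. If $S_p$ is good, any other component has $k'$ free neighbors, and at least $k'/2$ of them lie in $F_1$.
\item Suppose $|F_2|\geq k'/2$. Menger's theorem gives $k'/2$ disjoint edges between $F_1$ and $F_2$. At least $k'/6$ of them involve pairwise disjoint vertices of $G$. For these vertices, the conditioning only forbids marks in $F_1$. Hence, independently and with probability at least $p/2$, each such edge has a marked end in $F_2$ and a free end in $F_1$. This gives $ck$ connectors, except with probability $e^{-ck}$.
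\end{itemize}
The expected number of components is at most $N$, so summing over $D$ proves the claim.

Except with probability $2Ne^{-ck}$, every copy has a neighbor in $S_{1/16}$, and then no new component appears later. Raise $p$ from $1/16$ to $1/8$ in $k$ equal steps. At each step, a component with $ck$ connectors merges with another one with probability at least $c$. As long as the marks are good and no exceptional event has occurred, the number of components minus one therefore contracts in expectation by a factor $1-c$. Consequently,
\begin{equation}
\Pr(S_{1/8}\text{ is good and disconnected})\leq(k+4)Ne^{-ck}\leq e^{-ck/2}.
\end{equation}
Finally, $S_{1/8}$ arises from $S_{1/4}$ by erasing each mark with probability $1/2$. If $S_{1/4}$ has a separator of size less than $t$, then with probability at least $2^{-t-2}$ the separator is erased while two separated marks survive. For $t$ a sufficiently small multiple of $k$, it follows that $S_{1/4}$ is $t$-connected with high probability. By Chernoff's bound, every vertex of $G$ also has $2t$ neighbors that are not free. This completes the proof.

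\section{Proof of Lemmas~\ref{lem:one} and~\ref{lem:two}}\label{app:rank}
Both proofs reveal the agents in random order and track the dimension of a solution space $\Sol(J)$. This space is defined by combinatorial data and by the rows $u_w$ of the agents $w\in J$ revealed so far. For $v\notin J$, the increment
\begin{equation}
\Delta_v=\dim\Sol(J\cup\{v\})-\dim\Sol(J)
\end{equation}
is the dimension of the null space of the restriction map $\Sol(J\cup\{v\})\to\Sol(J)$, minus the codimension of its range.

We say that $v$ meets a \emph{conflict} if, given the rows indexed by $J$, some element of $\Sol(J)$ can be extended to $v$ only when $u_v$ lies in a proper subspace. By~\eqref{eq:avoid} and Fubini's theorem, the restriction map then fails to be onto for almost every $\cU$. There are finitely many choices of $J$, $v$, and the combinatorial data. We may therefore fix $\cU$ so that this conclusion holds for all of them, including data that are later chosen in terms of $\cU$.

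\subsection{Two-sided constraints}
Let $\tau=9P^2$. A \emph{solution} assigns a column vector $\alpha_a\in\F^P$ to each $a\in S_1$ and a row vector $\beta_b\in\F^{1\times P}$ to each $b\in S_2$, in such a way that
\begin{equation}\label{eq:flex}
u_b\alpha_a=\beta_bu_a^*\qquad\text{on every edge }ab.
\end{equation}
Let $E_a$ be the rows of $E$ and $F_b$ the columns of $F$. The solutions correspond to the functionals $\sum_aE_a\alpha_a-\sum_b\beta_bF_b$ that vanish on all pairs $(E,F)=(B\,\cU_{S_2},\cU_{S_1}^*B)$.

We say that a solution \emph{follows} a $P\times P$ matrix $Q$ at $a$ if $\alpha_a=Qu_a^*$, and at $b$ if $\beta_b=u_bQ$. Any $P$ agents on one side determine $Q$, and hence so do any $2P$ agents. A set is \emph{flat} if each solution follows a single matrix on it. If the whole vertex set is flat, then every functional above equals $\mathrm{Tr}\big(Q(\cU_{S_1}^*E-F\,\cU_{S_2})\big)$ for some $Q$, and the lemma follows by duality.

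Suppose that the whole set is not flat. A \emph{body} is a maximal flat set with more than $\tau$ agents. If the neighbors of $v$ form a flat set, then~\eqref{eq:flex} shows that $\cN_v$ is flat, so $v$ lies in a body. Discard every agent that lies in exactly one body and has all its neighbors in that body. Call the other agents \emph{retained}. By $\tau$-connectivity, each body has at least $\tau$ agents with a neighbor outside it, and these are retained. In particular, the retained set is nonempty.

For a set $J$ of retained agents, let $\Sol(J)$ consist of the assignments on $J$ that satisfy~\eqref{eq:flex} within $J$ and follow a single matrix on $D\cap J$ for each body $D$. It contains the restriction of every solution. Order the retained agents uniformly at random, and let $J$ be the set of predecessors of $v$. The null space of the restriction map has dimension at most $P$, and it is zero if the value at $v$ is determined by those on $J$. By symmetry, assume $v\in S_1$.

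\emph{Case 1: $v$ lies in no body.} Its neighbors are all retained, and they do not form a flat set. With probability at least $1-P/\tau$, at least $P$ of them precede $v$, and then $\alpha_v$ is determined. Condition on this event and on the first $P$ neighbors. Some solution fails, at another neighbor $w$, to follow the matrix that these $P$ neighbors determine. With probability $1/2$, agent $w$ precedes $v$. An extension requires the vector $(\beta_bu_v^*)_b$, indexed by these $P+1$ neighbors, to be of the form $(u_b\alpha)_b$. For the chosen solution this confines $u_v$ to a proper subspace, which is a conflict.

\emph{Case 2: $v$ lies in two bodies.} For each of them, the probability that fewer than $2P$ of its retained agents precede $v$ is at most $2P/\tau$. If this does not happen for the first body, then $\alpha_v$ is determined. If it happens for neither, their matrices $Q_1$ and $Q_2$ are determined by $J$. They differ for some solution, by maximality. The requirement $(Q_1-Q_2)u_v^*=0$ is a conflict.

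\emph{Case 3: $v$ lies in exactly one body $D$ and has a neighbor $w\notin D$.} Agent $w$ is retained, since otherwise its body would contain $v$. With probability at least $1-2P/\tau$, the matrix $Q$ of $D$, and hence $\alpha_v$, is determined by $J$. Some solution has $\beta_w\neq u_wQ$, by maximality. If $w$ also precedes $v$, the requirement $(\beta_w-u_wQ)u_v^*=0$ is a conflict.

In every case, $\alpha_v$ is undetermined with probability at most $2P/\tau$, and a conflict occurs with probability at least $1/2-2P/\tau$. Thus
\begin{equation}
\mathbb{E}\,\Delta_v\leq\frac{2P^2}{\tau}+\frac{2P}{\tau}-\frac12\leq\frac49-\frac12<0 .
\end{equation}
But the increments add up to a dimension, which is nonnegative. This contradiction proves Lemma~\ref{lem:two}.

\subsection{One-sided constraints}
Let $\tau=3d$, let $n$ be the number of agents, and let $C_a$ be the space of admissible rows for $a$. By Rado's theorem~\cite{rado}, independent vectors $h_a\in C_a$, $a\notin S_0$, exist if and only if $\dim\sum_{a\in S}C_a\geq|S|$ for every set $S$ disjoint from $S_0$.

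Fix such an $S$. Call a vector $w$ a solution if, for each $a\in S$, there is $\gamma\in\F^d$ with $w_v=u_v\gamma$ on $\cN_a$. The solutions form the annihilator of $\sum_{a\in S}C_a$. We must show that their dimension is at most $n-|S|$.

Define flat sets, bodies, and $\Sol(J)$ as before, with the vector $\gamma$ in place of $Q$ and without edge equations. If the whole vertex set is flat, the dimension is $d\leq n-|S|$. Otherwise, retain the agents that are outside $S$ or lie in two bodies. For $a\in S$, the set $\cN_a$ is contained in a body. Therefore every agent of a body that has a neighbor outside that body is retained, and each body has at least $\tau$ retained agents. In particular, a solution is determined by its values at the retained agents.

An agent outside $S$ has $\Delta_v\leq1$. For an agent in two bodies, the argument of Case 2 applies with $d$ predecessors in place of $2P$, and gives
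\begin{equation}
\mathbb{E}\,\Delta_v\leq\frac d\tau-\Big(1-\frac{2d}\tau\Big)=0 .
\end{equation}
Summing the increments bounds the dimension by $n-|S|$, which proves Lemma~\ref{lem:one}.

\section{Proof of Lemma~\ref{lem:core}}\label{app:core}
Let $g(\theta)=(\varphi(\theta)^*\varphi(\theta),1)$, and let $d\leq P^2+1$ be the dimension of the $\F$-span of its values. By analyticity, for almost every $\cU$ any $d$ of the vectors $g_k=g(\theta_k)$ form a basis of this span. Since $|T|\geq d$, the first assertion follows.

Write $\chi_M$ for the characteristic polynomial of $M$, and $M\backslash k$ for $M$ with row and column $k$ removed. On a growing subset of $T$, we construct a regular nilpotent of the balanced local matrices such that
\begin{equation}\label{eq:cofactor}
\chi_{M\backslash k}(0)\neq0\qquad\text{for all }k.
\end{equation}
The adjugate of a matrix with a one-dimensional null space is a nonzero multiple of the outer product of its right and left null vectors. Thus~\eqref{eq:cofactor} says that neither of these vectors has a zero entry.

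\emph{A star.} Take $t\in T$ and $r=P^2+3$ of its neighbors in $T$, which we call leaves. Since $r\geq d+2$, any two coefficients of a relation $\sum_a\delta_ag_a=0$ among the leaves can be prescribed. Hence there is such a relation with distinct nonzero coefficients. Set $M_{tt}=0$, $M_{aa}=\delta_a$, $M_{at}=1$, and $M_{ta}=\eta_a$. The leaves lie on one side of the graph, so $M$ is balanced, and its trace is zero. We have
\begin{equation}
\chi_M(s)=s\prod_a(s-\delta_a)-\sum_a\eta_a\prod_{b\neq a}(s-\delta_b).
\end{equation}
The products in the sum form a basis of the polynomials of degree less than $r$. We can therefore choose the $\eta_a$ so that $\chi_M=s^{r+1}$. Evaluating at $s=\delta_a$ shows that $\eta_a\neq0$.

The $\eta_a$ control all coefficients except the trace. To control the trace, write $g_t=\sum_a\gamma_ag_a$. The diagonal matrix with entries $1$ at $t$ and $\gamma_a$ at the leaves is balanced, because $\sigma_a=-\sigma_t$, and it has trace $2$. Thus $M$ is regular. Its right and left null vectors have the entry $1$ at $t$ and the entries $-1/\delta_a$ and $-\eta_a/\delta_a$ at $a$. Hence~\eqref{eq:cofactor} holds.

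\emph{Adding an agent.} Suppose that $M$ has been constructed on $m$ agents, and let $a\in T$ be a new agent adjacent to one of them, say $b$. Let $D$ be a diagonal matrix, supported on the leaves, that balances a unit diagonal entry at $a$. For a balanced local $M'$ near $M$, put $M''=M'+\delta D$. Border $M''$ with the entries $1$ at $(b,a)$, $\eta$ at $(a,b)$, and $\delta$ at $(a,a)$. The result is balanced and local, with characteristic polynomial
\begin{equation}\label{eq:border}
(s-\delta)\,\chi_{M''}(s)-\eta\,\chi_{M''\backslash b}(s).
\end{equation}
At $(M',\eta,\delta)=(M,0,0)$ this equals $s^{m+1}$. Its derivative with respect to $M'$ covers all polynomials of degree at most $m$ without a constant term. By~\eqref{eq:cofactor}, its derivative with respect to $\eta$ has a nonzero constant term. For small $\delta\neq0$, the implicit function theorem therefore gives a regular nilpotent, with $(M',\eta)\to(M,0)$ as $\delta\to0$.

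Equate~\eqref{eq:border} to $s^{m+1}$. At $s=\delta$ we obtain $\eta=-\delta^{m+1}/\chi_{M''\backslash b}(\delta)$, which is nonzero and $o(\delta)$. At $s=0$ we then obtain $\chi_{M''}(0)\neq0$, which is~\eqref{eq:cofactor} for $k=a$. For any other $k$, the quantity in~\eqref{eq:cofactor} is $-\delta\chi_{M''\backslash k}(0)+O(\eta)\neq0$. Since $T$ is connected, the construction reaches all of $T$.

\section{Proof of Lemma~\ref{lem:extension}}\label{app:extension}
Let $m=\dim X$ and $z=\dim W/X$. Choose a basis of $W$ whose first $m$ vectors span $X$ and whose first vector is $x$. For $M'\in\cM_0$ and $H'\in\cM$, the last $z$ rows of $L=M'+\epsilon H'$ are divisible by $\epsilon$. The function $e_{m+j}(L)$ is the sum of the principal minors of order $m+j$, and each of these uses at least $j$ of the last $z$ rows. Hence
\begin{equation}
\Phi_\epsilon(M',H')=\big(e_1(L),\ldots,e_m(L),\ \epsilon^{-1}e_{m+1}(L),\ldots,\epsilon^{-z}e_{m+z}(L)\big)
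\end{equation}
is polynomial in $(\epsilon,M',H')$. At $\epsilon=0$, its first $m$ components are the functions $e_j$ of the block $M'_{11}=M'|_X$. In the remaining components, only the minors that contain all of the first $m$ indices survive. These components are therefore the coefficients of $s^{z-1},\ldots,s^0$ in
\begin{equation}\label{eq:pencil}
\det\begin{bmatrix}M'_{11}&M'_{12}\\ H'_{21}&H'_{22}+sI\end{bmatrix}.
\end{equation}
At $(M,H)$ the first column is zero, and so $\Phi_0(M,H)=0$.

We show that the derivative of $\Phi_0$ at $(M,H)$ is onto. The first $m$ components do not involve $H'$, and their derivative in $M'$ is onto by assumption. The derivative of~\eqref{eq:pencil} in a direction $H'$ is the determinant $p_f(s)$ obtained at $(M,H)$ by replacing the first column with $\mathrm{col}\{0,f\}$, where $f=\pi H'x$. It has degree less than $z$. By (i) and a count of dimensions, it suffices to prove that $p_f\equiv0$ implies $f=0$.

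By (ii), the other columns are independent for every $s\in\C$. If $p_f\equiv0$, then for every $s$ there is a unique $w(s)\in(\ker M)/\mathrm{span}\{x\}$ with
\begin{equation}
(\pi H+s\pi)\,w(s)=f .
\end{equation}
Cramer's rule, applied locally to a nonzero maximal minor, shows that $w(s)$ is entire. The map $\pi$ is injective on $(\ker M)/\mathrm{span}\{x\}$, so $w(s)\to0$ as $s\to\infty$. By Liouville's theorem, $w\equiv0$, and hence $f=0$.

The implicit function theorem now gives zeros $(M_\epsilon,H_\epsilon)\to(M,H)$ of $\Phi_\epsilon$, over $\F$, at which the derivative is onto. For $\epsilon\neq0$, the matrix $M_\epsilon+\epsilon H_\epsilon$ is then a regular nilpotent.

Finally, when $\pi Hx=0$, condition (ii) says that $s_0\pi H+s_1\pi$ is injective on $(\ker M)/\mathrm{span}\{x\}$ for every unit vector $(s_0,s_1)\in\C^2$. By compactness, this is an open condition on $H$.

\section{Proof of Lemma~\ref{lem:rows}}\label{app:rows}
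Let $K'\subsetneq\C^S$ be the complex span of $\{w_S:w\in K\}$. Since $h_ax=0$, the value $h_aw$ is a linear function $\ell_a(v)$ of $v=w_S\in K'$. For a nonempty set $J\subset S$, put
\begin{equation}
K_J=\{v\in K':\ v_a=0\text{ and }\ell_a(v)=0\text{ for all }a\in S\setminus J\}.
\end{equation}
We claim that $\dim K_J\leq|J|-1$ for all $J$, provided that the family avoids finitely many proper subspaces of $\cH$. This is clear if $K'$ does not contain $\C^J$. If it does, then $J\neq S$. Since $S$ is connected, there is an edge $ab$ with $a\in S\setminus J$ and $b\in J$. Some admissible row $h_a$ is supported in $S$ and is nonzero at $b$, and it annihilates $x$ because $x_S=0$. The families for which $\ell_a$ vanishes on $\C^J$ thus form a proper subspace of $\cH$. This proves the claim.

Fix a family as in the claim, and replace each $h_a$ by $t_ah_a$ with $t_a\neq0$. Suppose that the rescaled family violates the stated property. Then $t_a\ell_a(v)=sv_a$ for all $a\in S$, for some $s\neq0$ and some nonzero $v\in K'$. If $J$ is the support of $v$, then $v\in K_J$ and
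\begin{equation}
t_a=s\,v_a/\ell_a(v),\qquad a\in J .
\end{equation}
The right side is a rational function of $s$ and of the line through $v$, and so of at most $|J|-1$ complex parameters. Hence $(t_a)_{a\in J}$ lies in a proper algebraic subset of $\C^J$. There are real vectors $t$, arbitrarily close to the all-ones vector, that avoid these finitely many sets. This proves density.

\section{Proof of Theorem~\ref{thm:main}}\label{app:main}
Fix the partition of Lemma~\ref{lem:partition}. We use Lemma~\ref{lem:one} on $Y$ with the matrix $\cU_Y$, and on $Z$ with the matrix $[\,\cU_Z\ \ \omega\,]$, where $\omega\in\F^Z$ is an additional free column. The latter satisfies Assumption~\ref{as:U} with $d=P+1$, and $3(P+1)\leq9P^2$. By Fubini's theorem, for almost every $\cU$ the conclusion holds for almost every $\omega$. Fix $\cU$ outside all the exceptional sets.

\subsection{Completion by one-way links}
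Let $L^0$ be a balanced local $N\times N$ matrix. Suppose that the rows of $L^0\cU$ indexed by $Y$ vanish, and that the columns of $\cU^*L^0$ indexed by $\Omega$ vanish. We claim that $L^0$ can be turned into a member of $\cL$ by changing only its block $L^0_{\Omega Y}$.

The sets $S_1=\Omega\cap V_+$ and $S_2=Y\cap V_-$ induce a $9P^2$-connected graph, since it arises from the fourth set in~\eqref{eq:five} by adding agents that have $9P^2$ neighbors there. Let $E$ consist of the rows $S_1$ of $-L^0\cU$, and let $F$ consist of the columns $S_2$ of $-\cU^*L^0$. The other rows in $V_+$ and the other columns in $V_-$ vanish. Identity~\eqref{eq:balance} therefore gives $\cU_{S_1}^*E=F\,\cU_{S_2}$. Add the matrix $B$ of Lemma~\ref{lem:two} to the block $L^0_{S_1S_2}$, and do the same with $V_+$ and $V_-$ exchanged. The result lies in $\cL$.

\subsection{Extension from $T$ to $\Omega$}
Let $\cM$ be the space of balanced local $\Omega\times\Omega$ matrices $\Lambda$ with $\Lambda\,\cU_\Omega=0$. It acts on $W=\F^\Omega/\cR(\cU_\Omega)$. We show that it has a regular nilpotent $\Lambda$ such that:
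\begin{enumerate}
\item[(P1)] $\Lambda$ has rank $|\Omega|-P$;
\item[(P2)] for every $Z_0\subset Z$ of size $P+1$, the rows of $\Lambda$ outside $Z_0$ are independent.
\end{enumerate}

Let $X$ be the image of $\F^T$ in $W$. Since $\cU_Z$ has full column rank, $X\cong\F^T$ and $W/X\cong\F^Z/\cR(\cU_Z)$. Let $\cM_0$ consist of the members of $\cM$ whose rows in $Z$ vanish. Every balanced local $T\times T$ matrix extends to a member of $\cM_0$, because each of its rows can be made admissible with entries in $Z$. Likewise, every family $(h_b)_{b\in Z}$ of admissible rows supported in $\Omega$ is the $Z$-part of a member of $\cM$. Indeed, Lemma~\ref{lem:core} lets us restore the balance with diagonal entries in $T$, after which we make the rows in $T$ admissible.

Extend the matrix of Lemma~\ref{lem:core} to $M\in\cM_0$. Let $x$ be its null vector, padded with zeros on $Z$. Let $y$ be a nonzero row with $yM_{TT}=0$, and set $\xi=yM_{TZ}$. We may assume $\xi\neq0$. Otherwise, choose $t$ with $y_t\neq0$ and add to row $t$ a nonzero admissible row supported in $Z$. The matrix $M$ now has rank $|T|$, so it maps $W$ onto $X$. Moreover,
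\begin{equation}\label{eq:xi}
\xi\,\cU_Z=0,\qquad\text{and}\qquad \xi\,w_Z=0\ \text{ whenever }Mw=0 .
\end{equation}

Every $b\in Z$ has a neighbor $t\in T$, and $x_t\neq0$. An admissible row supported on $t$ and on $P$ neighbors in $Z$ is nonzero at $x$. The values $h_bx$ can thus be prescribed freely, which gives condition (i) of Lemma~\ref{lem:extension}.

A vector $Mw$ vanishes on $Z$, so it lies in $\cR(\cU_\Omega)$ only if it is zero. The requirement on~\eqref{eq:pbh} therefore reads
\begin{equation}\label{eq:cond}
Mw=0,\quad h_bw=sw_b+u_b\beta\ \ (b\in Z)\qquad\Longrightarrow\qquad w\in\cR(\cU_\Omega)+\mathrm{span}\{x\},
\end{equation}
for all $s\in\C$ and $\beta\in\C^P$. We first look for the family $(h_b)$ in the space $\cH$ of Lemma~\ref{lem:rows}.

Consider $s=0$, and fix a set $Z_0\subset Z$ of size $P+1$. Choose $\omega$ such that $\xi\omega\neq0$ and Lemma~\ref{lem:one} applies to $[\,\cU_Z\ \ \omega\,]$. Use the rows of that lemma for $b\in Z\setminus Z_0$, and set $h_b=0$ on $Z_0$. These rows are supported in $Z$, so the family lies in $\cH$. The equations on $Z_0$ force $\beta=0$. The other equations force $w_Z\in\cR([\,\cU_Z\ \ \omega\,])$, and then~\eqref{eq:xi} gives $w_Z\in\cR(\cU_Z)$. After a vector of $\cR(\cU_\Omega)$ is subtracted, $w$ is supported in $T$ and is a multiple of $x$. This proves~\eqref{eq:cond} for $s=0$.

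The same argument shows that the rows of $M$ in $T$, together with the rows $h_b$ for $b\notin Z_0$, have a common null space of dimension $P+1$. There are $|\Omega|-P-1$ of these rows, so they are independent. Both conclusions say that a matrix depending affinely on $(h_b)$ has its largest possible rank. They therefore hold on a dense open subset of $\cH$, for all $Z_0$ simultaneously.

For $s\neq0$, replacing $w$ by $w+\cU_\Omega\beta/s$ removes $\beta$ from~\eqref{eq:cond}. By~\eqref{eq:xi}, Lemma~\ref{lem:rows} applies to $K=\ker M$. Hence some family in the above open set satisfies~\eqref{eq:cond} for every $s$.

Now perturb this family slightly so that $h_bx=u_b\beta_0$ for all $b\in Z$, with a small $\beta_0\neq0$. This keeps $\pi Hx=0$. It preserves the independence of the rows and, by Lemma~\ref{lem:extension}, it preserves condition (ii). Let $\Lambda_0$ be the matrix with the rows of $M$ on $T$ and the rows $h_b$ on $Z$. By~\eqref{eq:cond}, its null space is contained in $\cR(\cU_\Omega)+\mathrm{span}\{x\}$. Since $\Lambda_0x\neq0$, this null space equals $\cR(\cU_\Omega)$. Thus $\Lambda_0$ satisfies (P1) and (P2).

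Lemma~\ref{lem:extension} gives a regular nilpotent $\Lambda=M_\epsilon+\epsilon H_\epsilon$. After its rows in $Z$ are divided by $\epsilon$, it tends to $\Lambda_0$. Since $\Lambda\,\cU_\Omega=0$, it satisfies (P1) and (P2) for small $\epsilon$.

\subsection{Extension from $\Omega$ to $V$}
We now let $\cL$ act on $W=\cR(\cU)^\perp$, and we take $X=\{w\in W:w_Y=0\}$. The quotient map can be identified with $w\mapsto w_Y\in\F^Y$. Let $\cL_0$ consist of the members of $\cL$ whose rows in $Y$ vanish. They map $W$ into $X$.

By the completion step, the conjugate transpose of any member of $\cM$ is the $\Omega\times\Omega$ block of a member of $\cL_0$. Its characteristic polynomial on $X$ is the conjugate of the original one on $\F^\Omega/\cR(\cU_\Omega)$. Completing $\Lambda^*$ therefore gives a regular nilpotent $M$ for the action of $\cL_0$ on $X$. From here on, $x\in X$ denotes its null vector. By (P1), the range of $\Lambda^*$ is $X$. Since $M\,\cU=0$, it follows that $M$ maps $W$ onto $X$.

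Let $K_0=\ker\Lambda^*$, padded with zeros on $Y$. It has dimension $P$ and contains $x$. By (P2), no nonzero vector of $K_0$ vanishes at $P+1$ agents of $Z$. For $a\in Y$, an admissible row can take arbitrary entries at $P+1$ neighbors in $Z$, with all its other nonzero entries in $Y$. Consequently,
\begin{equation}\label{eq:functionals}
\text{every linear functional on $K_0$ is realized by an admissible row of each agent }a\in Y.
\end{equation}

Every family $(h_a)_{a\in Y}$ of admissible rows is the $Y$-part of a member of $\cL$. To see this, first restore the balance with diagonal entries in $T$. Next, make each column $b\in\Omega$ orthogonal to $\cU$ by using its entries at $P$ neighbors of $b$ in $Z$. Then apply the completion step. Together with~\eqref{eq:functionals}, this gives condition (i).

For condition (ii), put $K=W\cap\ker M$. Its dimension is $\dim W-\dim X=|Y|$. On $K$, the map $w\mapsto w_Y$ has the null space $\mathrm{span}\{x\}$, so it is not onto. Thus Lemma~\ref{lem:rows} settles all $s\neq0$ on a dense subset of $\cH$. The requirement for $s=0$ is an open condition on $\cH$, so it remains to exhibit one family in $\cH$ that satisfies it.

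Choose $Y_0\subset Y$ of size $P$. For $a\in Y\setminus Y_0$, use the rows given by Lemma~\ref{lem:one} on $Y$. For $a\in Y_0$, use~\eqref{eq:functionals} to choose rows whose common null space in $K_0$ is $\mathrm{span}\{x\}$. Suppose that $w\in K$ is annihilated by all these rows. The first group gives $w_Y=\cU_Y\gamma$ for some $\gamma$, so that $w-\cU\gamma\in K_0$. The second group shows that $w-\cU\gamma$ is a multiple of $x$. Since $w$ and $x$ are orthogonal to $\cR(\cU)$, we have $\gamma=0$, as required.

By Lemma~\ref{lem:extension}, the space $\cL$ has a regular nilpotent on $\cR(\cU)^\perp$. Every monic polynomial of degree $N-P$ over $\F$ is therefore the characteristic polynomial of some $L\in\cL$ on that subspace. Choosing the polynomial $(-1)^{N-P}q(1-s)$ and setting $\cA=I-L$ proves the first assertion of the theorem. For $q(s)=s^{N-P}$, the matrix $\cA-\cP$ is zero on $\cR(\cU)$ and nilpotent on its orthogonal complement. Hence $\cA^i-\cP=(\cA-\cP)^i=0$ for all $i\geq N-P$.

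\end{document}
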